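# Variational Bounds at a Single Point: Composite Online Learning without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite online learning, a penalty $\psi_t$ that is revealed after the prediction is known to cost nothing if the penalties are non-negative, vanish at the starting point and decrease over time. We ask what such penalties cost when they increase, or are not monotone at all. For Lipschitz convex penalties on $\mathbb R^d$, we show that the cost is governed by the scalar sequence $\psi_t(x^*)$ of values at the comparator. The learner never observes this sequence, and the penalties may change arbitrarily elsewhere. Suppose that the $p$-th powers of its increments sum to at most $V$. For $0<p<2$, the minimax regret is of order $\sqrt{\min\{T,\ d+d^{p/2}V\}}$, which is bounded independently of the horizon $T$. At $p=2$ a factor $\log(1+T/(dV))$ multiplies the term $dV$, and it cannot be removed. The upper bounds use one value and one sub-gradient per round, while the lower bounds hold even if the entire function is revealed. The analysis is modular, and the new terms simply add to the usual variational bound for the smooth part of the loss.

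## 1 Introduction

Many online learning problems have losses of the form $f_t+\psi_t$, where $f_t$ is smooth and $\psi_t$ is a non-smooth penalty (Xiao, 2010; Duchi et al., 2010). The smooth part is well understood: optimistic algorithms have regret that scales with the variation of the gradients $\nabla f_t$ (Chiang et al., 2012; Rakhlin and Sridharan, 2013).

Joulani, György and Szepesvári (2017) combined these two ideas in a modular analysis of Follow-the-Regularized-Leader (FTRL). They allow $\psi_t$ to arrive after the prediction $x_t$, provided that
$$\psi_1\ge\psi_2\ge\dots\ge\psi_T\ge0\qquad\text{and}\qquad\psi_1(x_1)=0.\tag{1}$$
Under (1), the penalties add nothing to the regret.

Penalties often move the other way. Constraints accumulate, a penalty weight is raised, or a cutting-plane model gains new pieces. Some restriction is needed, since arbitrary penalties force regret of order $\sqrt T$. However, (1) restricts the penalties at every point, while the regret involves a single comparator $x^*$. This leads to our question:

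> *What do late-revealed penalties cost if we only know that the numbers $\psi_t(x^*)$ vary little?*

We determine this cost up to constant factors.

### 1.1 Contributions

First, we give a regret decomposition (Section 2.1) that lets the learner measure variation on *linearizations* of the penalties. These can oscillate even when $\psi_t$ never changes. The excess oscillation is paid for by the negative Bregman terms that linearization leaves in the regret.

Second, we analyze an optimistic FTRL algorithm over distributions (Section 3) and derive the bounds in Table 1 (Section 4). In particular, bounded monotone penalties cost $O(\sqrt d)$ for every horizon, whichever way they move. We also give a version that needs no tuning, and a version based on log-concave sampling.

Third, we prove matching lower bounds for all dimensions, horizons and variation budgets (Section 5). They show that horizon-free regret is possible exactly when $p<2$. They also show that reversing the direction of monotonicity in (1) raises the cost from zero to order $\sqrt d$.

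Finally, the upper bounds use convexity only at $x^*$, so they extend to a class of non-convex losses (Section 6).

### 1.2 Notation and definitions

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ depend only on $p$. We write $\mathbb E_\mu$ for expectation under $\mu$, $\bar\mu=\mathbb E_\mu X$ for the mean, and $\delta_z$ for a point mass.

We use the directional Bregman divergence of Joulani et al. (2017), $\mathcal B_F(\nu,\mu)=F(\nu)-F(\mu)-F'(\mu;\nu-\mu)$. If $F$ is finite and convex, and $\mu_\alpha=(1-\alpha)\mu+\alpha\nu$, then
$$\mathcal B_F(\nu,\mu)=\lim_{\alpha\downarrow0}\frac{\alpha F(\nu)+(1-\alpha)F(\mu)-F(\mu_\alpha)}{\alpha}\in[0,\infty].\tag{2}$$
The quotient is non-negative and increases as $\alpha\downarrow0$. By monotone convergence, $\mathcal B$ therefore commutes with sums and integrals of convex functions. If $\mu$ minimizes $F$, then $F(\nu)-F(\mu)\ge\mathcal B_F(\nu,\mu)$.

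## 2 Problem setting: late-revealed penalties

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. In round $t=1,\dots,T$ the learner selects $x_t\in\mathcal X$. It then observes the gradient $g_t=\nabla f_t(x_t)$, the value $\psi_t(x_t)$, and a sub-gradient $h_t\in\partial\psi_t(x_t)$. Its regret against $x^*\in\mathcal X$ is
$$R_T(x^*)=\sum_{t=1}^T\big(f_t(x_t)+\psi_t(x_t)-f_t(x^*)-\psi_t(x^*)\big).$$

**Assumption 1 (Losses).** The functions $f_t$ and $\psi_t$ are convex on $\mathcal X$, the gradient $\nabla f_t$ is $L$-Lipschitz, and $\|h_t\|\le G$.

The learner knows $\mathcal X$, $G$ and $T$. With $f_0=0$ and $\Delta_t=\psi_t(x^*)-\psi_{t-1}(x^*)$, define
$$D=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad V_p(x^*)=\sum_{t=2}^T\Big|\frac{\Delta_t}{GR}\Big|^p.$$
Taking $f_t=0$ gives ordinary non-smooth online convex optimization.

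In describing and analyzing the algorithms, we translate and rescale so that
$$0\in\mathcal X,\qquad R=1,\qquad G=1/2.\tag{3}$$
Then $\sum_t|\Delta_t|^p\le V_p(x^*)$.

### 2.1 Regret decomposition

The feedback determines the affine functions
$$a_t(x)=\psi_t(x_t)+\langle h_t,x-x_t\rangle,\qquad c_t(x)=\langle g_t,x\rangle+a_t(x),\qquad Y_t=a_t-a_{t-1},$$
where $a_0=0$. Under (3), each $Y_t$ is $1$-Lipschitz.

**Lemma 1 (Regret decomposition).** For every $\frac12$-Lipschitz function $\phi:\mathbb R\to\mathbb R$,
$$R_T(x^*)\le\Big[\sum_{t=1}^T\big(c_t(x_t)-c_t(x^*)\big)-\sum_{t=2}^T\phi(Y_t(x^*))\Big]+\sum_{t=2}^T\phi(\Delta_t).\tag{4}$$

*Proof.* Let $b_t=\psi_t(x^*)-a_t(x^*)\ge0$. Convexity of $f_t$ gives
$$R_T(x^*)\le\sum_t\big(c_t(x_t)-c_t(x^*)\big)-\sum_tb_t.$$
Since $Y_t(x^*)=\Delta_t-b_t+b_{t-1}$, we also have
$$\sum_{t=2}^T\big(\phi(Y_t(x^*))-\phi(\Delta_t)\big)\le\frac12\sum_{t=2}^T|b_t-b_{t-1}|\le\sum_{t=1}^Tb_t.$$
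Adding the two inequalities proves (4). ∎

The bracket in (4) is a known function of $x^*$. It remains to keep this function small over all of $\mathcal X$.

## 3 The algorithm: optimistic FTRL over distributions

Fix a finite set $\mathcal N\subset\mathcal X$ such that every point of $\mathcal X$ is within $T^{-3/2}$ of $\mathcal N$. Let $\mathcal P$ be the set of distributions of a pair $(X,k)\in\mathcal N\times\{1,\dots,K\}$. The label $k$ is used only to avoid tuning. When $K=1$ we omit it.

The algorithm is specified by a regularizer $\Psi$ and corrections $\phi_1,\dots,\phi_K$.

**Assumption 2 (Admissibility).** The function $\Psi:\mathcal P\to[0,\infty)$ is convex and continuous, and each $\phi_k$ is $\frac12$-Lipschitz. For all $\mu,\nu\in\mathcal P$ and every $1$-Lipschitz affine $Y:\mathbb R^d\to\mathbb R$,
$$\mathbb E_\mu Y(X)-\mathbb E_\nu Y(X)\le\mathcal B_\Psi(\nu,\mu)+\mathbb E_\nu\phi_k(Y(X)).\tag{5}$$

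Set $\pi_1=0$ and $\tilde c_1=0$. For $2\le t\le T$, set $\pi_t(x,k)=\phi_k(Y_t(x))$ and $\tilde c_t=c_{t-1}$. Let $\lambda_t=(\sum_{s\le t}\|g_s-g_{s-1}\|^2)^{1/2}$, with $g_0=0$. In round $t$ the algorithm selects a minimizer $\mu_t\in\mathcal P$ of
$$J_t(\mu)=\mathbb E_\mu\Big[\tilde c_t+\sum_{s<t}(c_s+\pi_s)\Big]+\Psi(\mu)+\sum_{s<t}\frac{\lambda_s-\lambda_{s-1}}2\|\bar\mu-x_s\|^2,\tag{6}$$
and plays $x_t=\bar\mu_t$. This is composite optimistic FTRL-Prox on $\mathcal P$. It is deterministic and uses neither $L$ nor $D$.

### 3.1 Analysis of the algorithm

The following bound is proved in Appendix A.

**Theorem 2 (Generic regret bound).** Under (3) and Assumptions 1 and 2, for every $x^*\in\mathcal X$ and every label $k$,
$$R_T(x^*)\le17L+5\sqrt D+2+\max_{u\in\mathcal N}\Psi(\delta_{(u,k)})+\sum_{t=2}^T\phi_k(\Delta_t).$$

### 3.2 The regularizer

Shannon entropy has range $\log|\mathcal N|$, which grows with $T$. We instead use the von Neumann entropy of a Gaussian kernel (Bach, 2023), integrated over all bandwidths.

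For a distribution $\mu$ on $\mathcal N$ and $r>0$, let
$$S_r(\mu)=-\operatorname{tr}(M\log M),\qquad M_{x,x'}=\sqrt{\mu(x)\mu(x')}\;e^{-\|x-x'\|^2/(2r^2)}.$$
Define
$$\Gamma(s)=\log(1+s^{-2})+s^{-2}\log(1+s^2),\qquad F_r(\mu)=d\,\Gamma(r\sqrt d)-S_r(\mu),$$
$$\chi(z)=2z^3e^{-z^2},\qquad v(z)=(2z^2+z^4)e^{-z^2}.$$

**Lemma 3 (One bandwidth).** Under (3), the following hold.

1. The function $F_r$ is convex and continuous, and $0\le F_r\le d\,\Gamma(r\sqrt d)$.
2. For all $\mu,\nu$, every $1$-Lipschitz affine $Y$, and every $\eta\in(0,1/3]$,
$$\mathbb E_\mu\chi(Y/r)-\mathbb E_\nu\chi(Y/r)\le\frac1\eta\mathcal B_{F_r}(\nu,\mu)+\eta\,\mathbb E_\nu v(Y/r).\tag{7}$$

The proof is in Appendix B. To obtain (5), we integrate (7) over $r$. For $\rho>0$, the substitution $z=|y|/r$ gives
$$\int_\rho^\infty\chi(y/r)\,dr=y\big(1-e^{-y^2/\rho^2}\big),\tag{8}$$
$$\int_\rho^\infty v(y/r)\,dr=|y|\int_0^{|y|/\rho}(2+z^2)e^{-z^2}dz\le\frac94\min\Big\{\frac{y^2}\rho,\,|y|\Big\}.\tag{9}$$
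For $\rho=0$, the first integral equals $y$ and the second is at most $\frac94|y|$. Each of the two terms of $\Gamma$ integrates to $\pi$, so
$$\int_0^\infty d\,\Gamma(r\sqrt d)\,dr=2\pi\sqrt d.\tag{10}$$
Thus the range of the integrated regularizer is bounded independently of $\mathcal N$ and $T$.

## 4 Variational bounds and extensions

We state the results of this section in the original units. Let
$$\mathcal E=17LR^2+5R\sqrt D$$
be the cost of the smooth part, and let
$$\Phi_p(V)=\begin{cases}d+d^{p/2}V,&0<p<2,\\[2pt] d+dV\log\big(1+\frac T{dV}\big),&p=2,\end{cases}$$
with $\Phi_2(0)=d$.

| Condition | Experts on a net, with full information | This paper, with one oracle call |
|---|---|---|
| Monotone, $0\le\psi_t\le GR$ | $d\log T$ | $\sqrt d$ |
| $V_p(x^*)\le V$, $p<2$ | $d\log T+\sqrt{dV\log T}$ | $\sqrt d+d^{p/4}\sqrt V$ |
| $V_2(x^*)\le V$ | $d\log T+\sqrt{dV\log T}$ | $\sqrt d+\sqrt{dV\log(1+\frac T{dV})}$ |

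*Table 1: Order of the regret for $f_t=0$, in units of $GR$. The middle column is explained in Section 7.2. The right column, capped at $\sqrt T$, is minimax optimal.*

### 4.1 Known variation budget

**Theorem 4.** For every $p\in(0,2]$ and $V\ge0$, there is an instance of (6) such that, for all $x^*$ with $V_p(x^*)\le V$,
$$R_T(x^*)\le\mathcal E+C_p\,GR\sqrt{\Phi_p(V)}.$$

*Proof for $p<2$.* Assume (3). For $\gamma\in(0,\infty]$, set
$$\eta(r)=\min\{1/12,\ \gamma r^{p-1}\},\qquad\Psi=\int_0^\infty\frac{F_r}{\eta(r)}\,dr.$$
The constants
$$A_p=\int_0^\infty s^{1-p}\,\Gamma(s)\,ds,\qquad A'_p=\int_0^\infty z^{1-p}(2+z^2)e^{-z^2}dz$$
are finite because $0<p<2$. Using $1/\eta(r)\le12+r^{1-p}/\gamma$ and (10),
$$0\le\Psi\le24\pi\sqrt d+A_p\,d^{p/2}/\gamma.$$
The function $\Psi$ is convex, and it is continuous by dominated convergence.

Apply (7) with $\eta=\eta(r)$ and integrate over $r>0$. By (8), the left side becomes $\mathbb E_\mu Y-\mathbb E_\nu Y$. On the right side,
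$$\int_0^\infty\eta(r)\,v(y/r)\,dr\le\phi(y):=\min\{|y|/4,\ A'_p\gamma|y|^p\}.$$
Where the second entry of the minimum is the smaller one, its slope is at most $p/4$. Hence $\phi$ is $\frac12$-Lipschitz and Assumption 2 holds. Theorem 2 gives
$$R_T(x^*)\le\mathcal E+2+24\pi\sqrt d+A_p\,d^{p/2}/\gamma+A'_p\gamma V.$$
For $V>0$, take $\gamma=(d^{p/2}/V)^{1/2}$. For $V=0$, take $\gamma=\infty$ and $\phi(y)=|y|/4$, so that the last two terms are absent. ∎

At $p=2$ both constants diverge. That case is proved in Appendix C.1.

The theorem answers our question about the direction of monotonicity.

**Corollary 5 (Monotone penalties).** For every $B\ge0$ there is an instance of (6) such that
$$R_T(x^*)\le\mathcal E+C\big(GR\sqrt d+d^{1/4}\sqrt{GRB}\big)$$
whenever the sequence $\psi_t(x^*)$ is monotone and lies in $[0,B]$. If $0\le\psi_1\le\dots\le\psi_T\le B$ on $\mathcal X$, the bound holds against every comparator.

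*Proof.* The increments telescope, so $V_1(x^*)\le B/(GR)$. Apply Theorem 4 with $p=1$. ∎

### 4.2 Unknown variation

The learner cannot compute $V_1(x^*)$ from its feedback, even in hindsight. The labels in (6) nevertheless allow it to adapt to all comparators at once.

**Theorem 6.** There is an instance of (6), depending only on $\mathcal X$, $G$ and $T$, such that for all $x^*\in\mathcal X$, with $V=V_1(x^*)$,
$$R_T(x^*)\le\mathcal E+C\,GR\sqrt{d+V\big(\sqrt d+\log(1+V)\big)}.$$

The proof is in Appendix C.2.

### 4.3 A log-concave version

The set $\mathcal N$ has size exponential in $d$. For $p\ge1$ the correction can be taken convex, and the net can be avoided at a logarithmic cost.

**Proposition 7.** Let $f_t=0$, $p\in[1,2]$ and $V\ge0$, and suppose that $\mathcal X$ has non-empty interior. Put $d'=d\log(eT)$. There is an algorithm that plays the mean of an explicit log-concave density in each round and satisfies
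$$R_T(x^*)\le C\,GR\sqrt{d'+(d')^{p/2}V}$$
whenever $V_p(x^*)\le V$. The bound still holds if each play is a point of $\mathcal X$ within $R/T$ of that mean.

The proof is in Appendix C.3. Such means can be approximated by standard polynomial-time sampling methods (Lovász and Vempala, 2007).

## 5 Lower bounds

In this section $\mathcal X$ is a Euclidean ball of diameter $R$, $f_t=0$, and the $\psi_t$ are convex and $G$-Lipschitz. The learner may randomize, and it sees the entire function $\psi_t$ after round $t$. The next theorem is proved in Appendix D.

**Theorem 8.** Fix $d,T\ge1$ and any learner.

1. For every $p\in(0,2]$ and $V\ge0$, there are penalties and a comparator with $V_p(x^*)\le V$ such that
$$\mathbb E R_T(x^*)\ge c\,GR\sqrt{\min\{T,\Phi_p(V)\}}.$$
2. For every $B\ge GR$, there are penalties $0\le\psi_1\le\dots\le\psi_T\le B$ and a comparator such that
$$\mathbb E R_T(x^*)\ge c\min\big\{GR\sqrt T,\ GR\sqrt d+d^{1/4}\sqrt{GRB}\big\}.$$

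Online gradient descent guarantees regret $GR\sqrt T$. Together with Theorem 4 and Corollary 5, this shows that both expressions are the minimax rates.

**Remark 1.** The observed value $\psi_t(x_t)$ is essential. On $[-\frac12,\frac12]$, take independent uniform signs $\epsilon_t$, and let $x^*=-\frac12\operatorname{sign}(\sum_t\epsilon_t)$ and $\psi_t(x)=\epsilon_t(x-x^*)$. Then $V_p(x^*)=0$. A learner that sees only the sub-gradients $\epsilon_t$ has expected regret $\frac12\mathbb E|\sum_t\epsilon_t|\ge\sqrt{T/8}$. With one value per round, Theorem 4 gives constant regret.

## 6 Application to non-convex losses

Convexity of the losses enters the upper bounds only in Lemma 1, through the inequalities
$$f_t(x_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle\qquad\text{and}\qquad b_t\ge0.$$
Suppose that $\psi_t$ is directionally differentiable and that $h_t$ is a local sub-gradient, meaning $\langle h_t,\cdot\rangle\le\psi_t'(x_t;\cdot)$. Then both inequalities follow from
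$$\mathcal B_{f_t}(x^*,x_t)\ge0\qquad\text{and}\qquad\mathcal B_{\psi_t}(x^*,x_t)\ge0.$$
This is Assumption 5 of Joulani et al. (2017), applied to each part of the loss. All results of Section 4 therefore hold with this condition in place of convexity. The comparator need not minimize any individual loss.

The bounds also tolerate violations. If some $b_t$ are negative, the proof of Lemma 1 adds $2\sum_t\max\{-b_t,0\}$ to the right side of (4), and nothing else changes.

## 7 Discussion

### 7.1 Comparison to the analysis of Joulani et al. (2017)

Their Sections 5 and 7.4 treat late-revealed penalties under (1). They need no Lipschitz bound and incur no dimension dependence, but they pass the whole function $\psi_t$ to the algorithm. We assume Lipschitz penalties, drop (1), and use one oracle call. Theorem 8 shows that the dimension must then appear.

Our proof of Theorem 2 follows their forward-regret argument. The terms $b_t$ come from their regret decomposition, where they are discarded for merely convex losses. Lemma 1 spends them on the correction. Adapting to unknown $L$ through the choice of $\lambda_t$ is a known technique; see Zhao et al. (2025).

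### 7.2 Comparison to path-length bounds for experts

The closest earlier results concern finitely many experts. Hazan and Kale (2010) bound the regret by the variance of the best expert's losses. Steinhardt and Liang (2014) combine optimism with a second-order correction to obtain a bound in its squared path length. Chen et al. (2021) remove the tuning by means of a weighted entropy. We borrow the combination of hint and correction, and we use the weighted entropy in Theorem 6.

For penalties bounded by $O(GR)$, running the path-length algorithms on a fine net gives the middle column of Table 1. This requires evaluating every $\psi_t$ on the whole net. Lemma 1 reduces the feedback to one point, and the regularizer of Section 3.2 gives the optimal dependence on $d$ and $T$.

### 7.3 Comparison to other problem-dependent bounds

Campolongo and Orabona (2020) bound the regret of implicit updates by the temporal variability, which takes a supremum over $\mathcal X$ in every round. Zhao et al. (2026) measure gradient variation at the comparator, for smooth losses.

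Abernethy et al. (2019) obtain a $d^{1/4}$ factor, up to logarithms, in small-loss bounds for linear losses. Sakaue (2026) gives minimax-optimal bounds, without smoothness, in terms of the excess loss $\sum_t(\psi_t(x^*)-\min\psi_t)$. For non-negative penalties, Theorem 4 also implies a small-loss bound, and we claim no novelty for that case.

The regularizer builds on earlier ideas too. Multi-scale potentials give horizon-free regret in contextual search (Liu et al., 2021). We recall the use of matrix weights on polynomial features at many scales from Sakaue's work on online inverse linear optimization. Lemma 3 is a self-contained kernel version of that idea.

These other measures can all be large for bounded increasing penalties. On the unit ball, take unit vectors $z_1,\dots,z_T$ that are orthogonal to the first axis and have pairwise inner products at most $\frac12$. This is possible for $T$ exponential in $d$. For even $T$, let
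$$\psi_t(x)=\max_{s\le t}\big(\langle z_s,x\rangle-\tfrac12\big)_++(1-x^{(1)})+2\cdot\mathbb I\{t>T/2\}\,(1+x^{(1)}).$$
The temporal variability, the supremum-based gradient variation, and the excess loss of every comparator are all $\Omega(T)$. Corollary 5 gives regret $O(\sqrt d)$.

## 8 Conclusion and future work

We determined the minimax regret in terms of the variation of the comparator's own loss values. In composite learning, this variation can replace global monotonicity of the penalties, at an additive cost that cannot be improved in general.

Two questions remain. Our horizon-free algorithm takes exponential time, and we do not know whether a polynomial-time algorithm attains the same bounds. We also leave open the exact price of adapting to unknown $p$ and $V$ together.

## Appendix A. Proof of Theorem 2

Define $J_{T+1}$, $\mu_{T+1}$ and $x_{T+1}$ by (6) with $\tilde c_{T+1}=0$. For $t\le T$, put
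$$e_t=c_t-\tilde c_t=\langle g_t-g_{t-1},\cdot\rangle+Y_t.$$

**Forward step.** The function $J_t^+(\mu)=J_t(\mu)+\frac{\lambda_t-\lambda_{t-1}}2\|\bar\mu-x_t\|^2$ is also minimized at $\mu_t$, with value $J_t(\mu_t)$. Hence
$$J_t^+(\mu_{t+1})-J_t(\mu_t)\ge\mathcal B_\Psi(\mu_{t+1},\mu_t)+\frac{\lambda_t}2\|x_{t+1}-x_t\|^2.$$
Moreover, $J_{t+1}(\mu)=J_t^+(\mu)+\mathbb E_\mu[e_t+\tilde c_{t+1}+\pi_t]$. Since $e_t$ and $\tilde c_{t+1}$ are affine,
$$J_{t+1}(\mu_{t+1})-J_t(\mu_t)\ge c_t(x_t)+\tilde c_{t+1}(x_{t+1})-\tilde c_t(x_t)-\xi_t,\tag{11}$$
where
$$\xi_t=e_t(x_t)-e_t(x_{t+1})-\mathcal B_\Psi(\mu_{t+1},\mu_t)-\mathbb E_{\mu_{t+1}}\pi_t-\frac{\lambda_t}2\|x_{t+1}-x_t\|^2.$$
For $t\ge2$, apply (5) to $Y_t$. For $t=1$, use $Y_1(x_1)-Y_1(x_2)\le1$. This gives
$$\xi_t\le\langle g_t-g_{t-1},x_t-x_{t+1}\rangle-\frac{\lambda_t}2\|x_{t+1}-x_t\|^2+\mathbb I\{t=1\}.$$

Sum (11) over $t$. The hint terms telescope to zero. We have $J_1(\mu_1)\ge0$, and $J_{T+1}(\mu_{T+1})\le J_{T+1}(\delta_{(u,k)})$ for every $u\in\mathcal N$. Therefore
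$$\sum_{t=1}^T\big(c_t(x_t)-c_t(u)\big)-\sum_{t=2}^T\phi_k(Y_t(u))\le\Psi(\delta_{(u,k)})+1+W,\tag{12}$$
with
$$W=\frac{\lambda_T}2+\sum_{t=1}^T\Big(\langle g_t-g_{t-1},x_t-x_{t+1}\rangle-\frac{\lambda_t}2\|x_{t+1}-x_t\|^2\Big).$$

**The smooth part.** Terms with $\lambda_t=0$ vanish. For the others, use Young's inequality and $\|g_t-g_{t-1}\|^2/\lambda_t\le2(\lambda_t-\lambda_{t-1})$ to get
$$W\le\frac52\lambda_T-\frac14\sum_t\lambda_t\|x_{t+1}-x_t\|^2.$$
If $\lambda_T\le L$, then $W\le\frac52L$. Otherwise, let $\tau$ be the first round with $\lambda_\tau>L$, and put $U=\sum_{t\ge\tau}\|x_{t+1}-x_t\|^2$. With $x_0=x_1$,
$$\|g_t-g_{t-1}\|^2\le2\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|^2+2L^2\|x_t-x_{t-1}\|^2.$$
Sum this over $t\ge\tau$, using $\lambda_{\tau-1}\le L$ and $\|x_\tau-x_{\tau-1}\|\le1$. The result is $\lambda_T^2\le3L^2+2D+2L^2U$, so
$$W\le\frac52\big(\sqrt3L+\sqrt{2D}+L\sqrt{2U}\big)-\frac{LU}4\le17L+4\sqrt D.$$

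**The net.** Choose $u$ within $T^{-3/2}$ of $x^*$. Since $f_0=0$, the Cauchy–Schwarz inequality gives $\|g_t\|\le\sqrt{TD}$. Replacing $u$ by $x^*$ on the left side of (12) thus changes it by at most
$$T^{-3/2}\sum_t(\|g_t\|+1)\le\sqrt D+1.$$
Lemma 1 completes the proof. ∎

## Appendix B. Proof of Lemma 3

### B.1 Entropy inequalities

Let $\mathrm{kl}(n,m)=n\log(n/m)-n+m$. For all real $\theta$, we have $\mathrm{kl}(n,m)\ge n\theta-m(e^\theta-1)$. For $|h|\le\frac12$, take $\theta=\log(1-h)\ge-h-h^2$. This gives
$$(m-n)h-nh^2\le\mathrm{kl}(n,m).\tag{13}$$
Integrating, for probability laws $P,Q$ and a function $h$ with $|h|\le\frac12$,
$$\mathbb E_Ph-\mathbb E_Qh-\mathbb E_Qh^2\le\mathrm{KL}(Q\|P).\tag{14}$$

A density operator is a positive semidefinite operator with unit trace. For density operators of finite rank, write
$$S(\Sigma)=-\operatorname{tr}\Sigma\log\Sigma,\qquad\mathrm D(\Sigma\|\Sigma')=\operatorname{tr}\Sigma(\log\Sigma-\log\Sigma').$$
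We use three standard facts.

- The entropy $S$ is concave and non-negative, and $\mathrm D\ge0$.
- In any orthonormal basis, $S(\Sigma)$ is at most the Shannon entropy of the diagonal of $\Sigma$.
- If orthogonal projections $P_j$ sum to the identity, then $\mathrm D(\Sigma\|\Sigma')$ is at least the KL divergence between the vectors $(\operatorname{tr}P_j\Sigma)_j$ and $(\operatorname{tr}P_j\Sigma')_j$. This is the data-processing inequality (Lindblad, 1975).

### B.2 Proof of part 1

For $z\in\mathbb R$, define the unit vector
$$\varphi(z)=e^{-z^2/2}\big(z^n/\sqrt{n!}\big)_{n\ge0}\in\ell^2.$$
For a vector $z$, let $\varphi(z)=\bigotimes_i\varphi(z^{(i)})$. Then $\langle\varphi(z),\varphi(z')\rangle=e^{-\|z-z'\|^2/2}$.

Let $\iota$ be any distance-preserving map from $\mathbb R^d$ into a Euclidean space, and set
$$\Sigma_\mu=\mathbb E_\mu\big[\varphi(\iota(X)/r)\,\varphi(\iota(X)/r)^\top\big].$$
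This operator has the same non-zero eigenvalues as the Gram matrix $M$. Hence $S_r(\mu)=S(\Sigma_\mu)$ for every choice of $\iota$. In particular, $S_r$ is concave, continuous and non-negative.

Take $\iota(x)=x$. The diagonal of $\Sigma_\mu$ is the law of a vector $N$ whose coordinates, given $X$, are independent Poisson variables with means $(X^{(i)}/r)^2$. Since $\|X\|\le1$, we have $\sum_i\mathbb EN^{(i)}\le r^{-2}$.

Among laws on $\{0,1,\dots\}$ with mean $m$, the geometric law has the largest entropy, namely $\log(1+m)+m\log(1+1/m)$. This function of $m$ is increasing and concave. By subadditivity of entropy, $S_r(\mu)$ is at most $d$ times its value at $m=1/(dr^2)$, which is $d\,\Gamma(r\sqrt d)$. ∎

### B.3 Proof of part 2

Let $w$ be the gradient of $Y$, so that $\|w\|\le1$. The map
$$\iota(x)=\big(Y(x),\ (I-ww^\top)^{1/2}x\big)\in\mathbb R^{1+d}$$
preserves distances. Its first coordinate is $Y$.

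Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Let $P_\pm$ project the first tensor factor onto $(\mathbf e_1\pm\mathbf e_2)/\sqrt2$ and act as the identity on the other factors. Put $P_0=I-P_+-P_-$.

Define a variable $\zeta\in\{-\sqrt2,0,\sqrt2\}$ as follows. Given $X=x$, and with $z=Y(x)/r$,
$$\Pr(\zeta=\pm\sqrt2\mid X=x)=\|P_\pm\varphi(\iota(x)/r)\|^2=\tfrac12\big(z\pm z^2/\sqrt2\big)^2e^{-z^2}.$$
Then $\mathbb E[\zeta\mid X=x]=\chi(z)$ and $\mathbb E[\zeta^2\mid X=x]=v(z)$. Under $\mu$, the probabilities of the three outcomes are $\operatorname{tr}P_j\Sigma_\mu$.

For $\alpha\in(0,1)$, the numerator of (2) for $F=F_r$ equals
$$\alpha\,\mathrm D(\Sigma_\nu\|\Sigma_{\mu_\alpha})+(1-\alpha)\,\mathrm D(\Sigma_\mu\|\Sigma_{\mu_\alpha}).$$
Thus $\mathcal B_{F_r}(\nu,\mu)\ge\mathrm D(\Sigma_\nu\|\Sigma_{\mu_\alpha})$. Apply data processing, and then (14) with $h=\eta\zeta$. This is allowed because $\sqrt2/3<\frac12$, and it yields
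$$\mathcal B_{F_r}(\nu,\mu)\ge\eta\,\mathbb E_{\mu_\alpha}\chi(Y/r)-\eta\,\mathbb E_\nu\chi(Y/r)-\eta^2\,\mathbb E_\nu v(Y/r).$$
Letting $\alpha\downarrow0$ proves (7). ∎

## Appendix C. Proofs for Section 4

Throughout this appendix we assume (3).

### C.1 Proof of Theorem 4 for $p=2$

If $V=0$, the case $p=1$ applies, so let $V>0$. Fix $\sigma>0$ and $\rho\ge2\sigma$. We treat the two terms of
$$y=y\big(1-e^{-y^2/\rho^2}\big)+ye^{-y^2/\rho^2}$$
separately. Write $H(y)=\min\{y^2/\rho,|y|\}$, which is $2$-Lipschitz.

For the first term, integrate (7) over $r\ge\rho$ with $\eta=1/24$. By (8) and (9),
$$(\mathbb E_\mu-\mathbb E_\nu)\big[Y(1-e^{-Y^2/\rho^2})\big]\le24\int_\rho^\infty\mathcal B_{F_r}(\nu,\mu)\,dr+\frac18\mathbb E_\nu H(Y).\tag{15}$$

For the second term, let $\mu^\sigma=\mu*N(0,\sigma^2I)$ and
$$Q(\mu)=\mathrm{KL}\big(\mu^\sigma\,\|\,N(0,(\sigma^2+1/d)I)\big).$$
This function is convex and continuous on $\mathcal P$. Evaluating it at point masses gives $0\le Q\le d\Lambda/2$, where $\Lambda=\log(1+1/(d\sigma^2))$. The mixture identity used in Appendix B.3 holds for KL divergence as well, so
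$$\mathcal B_Q(\nu,\mu)\ge\mathrm{KL}\big(\nu^\sigma\,\|\,(\mu_\alpha)^\sigma\big).$$

Apply $Y$ to a smoothed sample and add independent Gaussian noise if necessary. This produces the variable $Y(X)+\sigma Z$, with $Z$ standard normal, and cannot increase the KL divergence.

Put $\beta^2=\rho^2-2\sigma^2\ge\rho^2/2$ and $\theta(w)=(\rho/\beta)^3we^{-w^2/\beta^2}$. Completing the square gives
$$\mathbb E\,\theta(y+\sigma Z)=ye^{-y^2/\rho^2}.$$
Also $|\theta|\le\rho$ and $\theta(w)^2\le8w^2$, so
$$\mathbb E\,\theta(y+\sigma Z)^2\le\min\{8y^2+8\sigma^2,\ \rho^2\}\le8\sigma^2+8\rho H(y).$$
Apply (14) with $h=\theta/(64\rho)$ and let $\alpha\downarrow0$:
$$(\mathbb E_\mu-\mathbb E_\nu)\big[Ye^{-Y^2/\rho^2}\big]\le64\rho\,\mathcal B_Q(\nu,\mu)+\frac{\sigma^2}{8\rho}+\frac18\mathbb E_\nu H(Y).\tag{16}$$

Adding (15) and (16) verifies Assumption 2 for
$$\Psi=24\int_\rho^\infty F_r\,dr+64\rho\,Q,\qquad\phi=\frac H4+\frac{\sigma^2}{8\rho}.$$
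Theorem 2 now gives
$$R_T(x^*)\le\mathcal E+2+48\pi\sqrt d+32\rho d\Lambda+\frac{2V+T\sigma^2}{8\rho}.$$
Choose $\sigma^2=V/T$ and $\rho=2\sigma+\sqrt{V/(d\Lambda)}$. The inequality $\log(1+x^2)\le x$ for $x\ge0$ implies $\sigma d\Lambda\le\sqrt d$. The last two terms therefore sum to at most $64\sqrt d+33\sqrt{dV\Lambda}$, and $\Lambda=\log(1+T/(dV))$. ∎

### C.2 Proof of Theorem 6

Let $\Psi_0=\int_0^\infty F_r\,dr$, which takes values in $[0,2\pi\sqrt d]$. Integrating (7) for both $Y$ and $-Y$ gives, for distributions on $\mathcal N$ and $\eta\le1/3$,
$$|\mathbb E_\mu Y-\mathbb E_\nu Y|\le\frac1\eta\mathcal B_{\Psi_0}(\nu,\mu)+\frac94\eta\,\mathbb E_\nu|Y|.\tag{17}$$

Take $K=1+\lceil\log_4T\rceil$ and $\eta_k=2^{-k-2}$. For $\mu\in\mathcal P$, let $m_k$ be the mass of label $k$ and $\mu^k$ the conditional law of $X$. Define $n_k$ and $\nu^k$ from $\nu$ in the same way. Set
$$\Psi(\mu)=\sum_{k=1}^K\frac{m_k\Psi_0(\mu^k)+\mathrm{kl}(m_k,4^{-k})}{\eta_k},\qquad\phi_k(y)=2^{-k}\min\{|y|,1\}.$$
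The term $m_k\Psi_0(\mu^k)$, taken to be zero when $m_k=0$, is the perspective of $\Psi_0$. Hence $\Psi$ is convex and continuous.

We verify (5). If $m_k=0<n_k$ for some $k$, then $\mathcal B_\Psi(\nu,\mu)=\infty$ and there is nothing to prove. Otherwise, discard labels with $m_k=0$, and put $\nu^k=\mu^k$ when $n_k=0$. Differentiating along the segment from $\mu$ to $\nu$ gives
$$\mathcal B_\Psi(\nu,\mu)=\sum_k\frac{n_k\mathcal B_{\Psi_0}(\nu^k,\mu^k)+\mathrm{kl}(n_k,m_k)}{\eta_k}.$$

Let $\hat Y$ be $Y$ minus the point of the interval $Y(\mathcal X)$ nearest to zero. Then $|\hat Y|\le\min\{|Y|,1\}$ on $\mathcal X$. With $y_k=\mathbb E_{\mu^k}\hat Y$ and $z_k=y_k-\mathbb E_{\nu^k}\hat Y$,
$$\mathbb E_\mu Y-\mathbb E_\nu Y=\sum_k\big[(m_k-n_k)y_k+n_kz_k\big].$$
Use (13) with $h=\eta_ky_k$, and note that $y_k^2\le|y_k|\le\mathbb E_{\nu^k}|\hat Y|+|z_k|$. The $k$-th summand is then at most
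$$\frac{\mathrm{kl}(n_k,m_k)}{\eta_k}+n_k\big[(1+\eta_k)|z_k|+\eta_k\mathbb E_{\nu^k}|\hat Y|\big].$$
Bound $|z_k|$ by (17) with $\eta=(1+\eta_k)\eta_k$. Since $1+\frac94(1+\eta_k)^2\le4$ and $4\eta_k=2^{-k}$, inequality (5) follows.

At a point mass, $\Psi(\delta_{(u,k)})\le2^{k+2}(2\pi\sqrt d+2k)$. Put $V'=\min\{V_1(x^*),T\}$. By Theorem 2, for every $k\le K$,
$$R_T(x^*)\le\mathcal E+2+2^{k+2}(2\pi\sqrt d+2k)+2^{-k}V'.$$
Let $A=\sqrt d+\log(1+V')$, and take the smallest $k\ge1$ with $4^k\ge V'/A$. Then $k\le\min\{K,A\}$ and $2^k\le2+2\sqrt{V'/A}$. The regret is therefore at most $\mathcal E+C(A+\sqrt{AV'})$. Finally, $\log(1+V')\le\sqrt{AV'}$. ∎

### C.3 Proof of Proposition 7

Let $A$ be a universal constant, fixed below, and let $\kappa\le\kappa_0$, where $\kappa_0\le1/(4A)$ is a small universal constant. Put $\eta=\kappa\sqrt{d'}$. Let $\phi(y)=A\eta y^2$ for $|y|\le1/\sqrt{d'}$, continued by its tangent lines outside this interval. Then $\phi$ is convex and $\frac12$-Lipschitz, and
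$$\phi(y)\le2A\kappa\min\{\sqrt{d'}\,y^2,\ |y|\}\le2A\kappa\,(d')^{(p-1)/2}|y|^p.$$

Run (6) over all distributions on $\mathcal X$, with
$$\Psi(\mu)=\frac1\eta\Big(\mathrm{KL}(\mu\,\|\,\mathrm{Unif}(\mathcal X))+\frac{d'}2\mathbb E_\mu\|X\|^2\Big).$$
The minimizer $\mu_t$ has density on $\mathcal X$ proportional to
$$\exp\Big(-\frac{d'}2\|x\|^2-\eta\Big[\tilde c_t+\sum_{s<t}(c_s+\pi_s)\Big](x)\Big),$$
and $J_t(\nu)-J_t(\mu_t)=\mathrm{KL}(\nu\|\mu_t)/\eta$. The argument of Appendix A needs (5) only at $\mu=\mu_t$, with this quantity in place of $\mathcal B_\Psi$.

The law $\mu_t$ is $d'$-strongly log-concave. Under it, $Y(X)$ is log-concave with standard deviation $s\le1/\sqrt{d'}$ (Brascamp and Lieb, 1976). The case $s=0$ is trivial. For $s>0$, the density of $Y$ is at most $1/s$, and $\Pr(|Y-\mathbb EY|>\tau s)\le e^{1-\tau}$ (Lovász and Vempala, 2007, Section 5).

Let $Z=Y+\phi(Y)$. Then $|Z-\mathbb EZ|\le\frac32(|Y-\mathbb EY|+s)$. Since $\eta s\le\kappa_0$, the tail bound gives $\log\mathbb E_{\mu_t}e^{-\eta(Z-\mathbb EZ)}\le C_1\eta^2s^2$, with $C_1$ universal and independent of $A$. The density bound gives $\Pr(|Y|>s/4)\ge\frac12$, so $\mathbb E_{\mu_t}\phi(Y)\ge A\eta s^2/32$. Take $A=32C_1$. By the Gibbs variational principle,
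$$\mathbb E_\nu Z+\frac{\mathrm{KL}(\nu\|\mu_t)}\eta\ge-\frac1\eta\log\mathbb E_{\mu_t}e^{-\eta Z}\ge\mathbb E_{\mu_t}Z-C_1\eta s^2\ge\mathbb E_{\mu_t}Y,$$
which is (5).

In Appendix A, replace $\delta_u$ by the uniform law on $(1-1/T)x^*+\mathcal X/T$. This law is supported within $1/T$ of $x^*$, and its value of $\Psi$ is at most $3d'/(2\eta)$. We obtain
$$R_T(x^*)\le2+\frac{3\sqrt{d'}}{2\kappa}+2A\kappa\,(d')^{(p-1)/2}V.$$
Choose $\kappa=\min\{\kappa_0,\ ((d')^{1-p/2}/V)^{1/2}\}$.

The argument bounds $\sum_ta_t(\bar\mu_t)$ wherever the linearizations are taken. Playing within $1/T$ of $\bar\mu_t$ therefore adds at most $\frac12$ to the regret. ∎

## Appendix D. Proof of Theorem 8

Rescale so that $G=R=1$ and $\mathcal X$ is the ball of radius $\frac12$ about the origin. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Each construction below satisfies its constraints for every realization of the signs. It therefore suffices to bound the regret averaged over the signs.

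**Construction I.** Let $n=\min\{d,T\}$. Put $x^{*(i)}=\epsilon_i/(2\sqrt n)$ for $i\le n$, and set the other coordinates to zero. Define
$$\psi_t(x)=\max_{i\le\min\{t,n\}}|x^{(i)}-x^{*(i)}|.$$
These penalties are non-decreasing in $t$, take values in $[0,1]$, and vanish at $x^*$. For $t\le n$, the sign $\epsilon_t$ is independent of $x_t$, so $\mathbb E\psi_t(x_t)\ge1/(2\sqrt n)$. Hence
$$\mathbb ER_T(x^*)\ge\tfrac12\sqrt{\min\{d,T\}},\qquad V_p(x^*)=0.\tag{18}$$

**Construction II.** Fix positive integers $m,n$ with $N=dmn\le T$, and let $a=1/(2\sqrt d)$. Divide the first $N$ rounds into blocks of length $n$, indexed lexicographically by $(i,j)$ with $i\le d$ and $j\le m$.

Let $Z_{ij}$ be the sum of the signs in block $(i,j)$, and let $\omega_{ij}=-\operatorname{sign}Z_{ij}$. Put
$$x^{*(i)}=a\sum_{j=1}^m2^{-j}\omega_{ij},$$
so that $x^*\in\mathcal X$. For $t$ in block $(i,j)$, let
$$\psi_t(x)=2^{j-m}\epsilon_t\Big(x^{(i)}-a\sum_{l<j}2^{-l}\omega_{il}\Big),$$
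and let $\psi_t=0$ for $t>N$. These functions are $1$-Lipschitz, and $|\psi_t(x^*)|\le2^{-m}/\sqrt d$.

The learner's expected loss is zero, because $\epsilon_t$ is independent of $x_t$ and of the earlier blocks. For $l>j$, the digit $\omega_{il}$ is independent of $Z_{ij}$. The comparator's expected loss in each block is therefore $-a2^{-m}\mathbb E|Z_{ij}|$. Khintchine's inequality $\mathbb E|Z_{ij}|\ge\sqrt{n/2}$ gives
$$\mathbb ER_T(x^*)\ge2^{-m}\sqrt{mN/8},\qquad V_p(x^*)\le N\big(2^{1-m}/\sqrt d\big)^p.\tag{19}$$

**Part 1 for $p<2$.** Let $N_0=\min\{T,d^{p/2}V\}$. If $N_0\ge d$, use (19) with $m=1$ and $n=\lfloor N_0/d\rfloor$. Then $V_p(x^*)\le V$, and the expected regret is at least $\sqrt{N_0}/8$. If $N_0<d$, then (18) already gives $\sqrt{N_0}/2$. Taking the better of the two constructions proves the claim.

**Part 1 for $p=2$.** By (18), we may assume $V>0$. Let $m\ge1$ be the smallest integer with $4^{1-m}T\le dV$. Then
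$$dV\log\Big(1+\frac T{dV}\Big)\le23\cdot4^{-m}mT.\tag{20}$$
For $m=1$, this holds because the left side is at most $T$. For $m\ge2$, it follows from $dV<4^{2-m}T$ and $1+T/(dV)\le4^m$.

If $T\ge dm$, use (19) with $n=\lfloor T/(dm)\rfloor$. Then $V_2(x^*)\le V$, and the expected regret is at least $2^{-m}\sqrt{mT}/4$. If $T<dm$, then $4^{-m}mT\le\min\{d,T\}$, so (18) gives at least as much. Combining this with (18) and (20) proves the claim.

**Part 2.** Construction I is allowed because $B\ge1$. Let $N_0=\min\{T,B\sqrt d/3\}$. If $N_0<d$, then (18) suffices.

Otherwise, take Construction II with $m=1$ and $n=\lfloor N_0/d\rfloor$. Put $\varepsilon=1/(4\sqrt d)$ and
$$\tilde\psi_t(x)=\tfrac12\max\{\psi_t(x),\ 2\|x\|_\infty-3\varepsilon\}+3\varepsilon\min\{t,N+1\}.$$
These functions are convex and $1$-Lipschitz. Since $|\psi_t(x)|\le\|x\|_\infty$, the maximum does not depend on $t$ when $\|x\|_\infty\ge3\varepsilon$. Elsewhere it changes by at most $6\varepsilon$ per round, and it stops changing after round $N+1$. Thus $\tilde\psi_t$ is non-decreasing in $t$. Moreover,
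$$0\le\tilde\psi_t\le\tfrac12+6\varepsilon N\le B.$$

The maximum is at least $\psi_t$ everywhere. It equals $\psi_t$ at $x^*$, because $\|x^*\|_\infty\le\varepsilon$. The regret for $\tilde\psi_t$ is therefore at least half the regret of the same plays for $\psi_t$, and its expectation is at least $\sqrt{N_0}/16$. Together with (18), this proves the claim. ∎
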